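# Four positive definite matrices and the hyperbolic plane: a sharp form of the log-det metric theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Sra proved that the square root of the divergence $J(A,B)=\log\det\frac{A+B}{2}-\frac12\log\det(AB)$ is a metric on $n\times n$ positive definite matrices. We strengthen this inequality on three matrices to a principle that decides every convex inequality on four. The six numbers $J(A_i,A_j)/n$ always form a vector in the closed convex hull of the vectors produced by real $2\times2$ matrices of determinant one, that is, by the hyperbolic plane. No smaller closed convex set works for any even $n$, and the statement fails for five matrices.

We deduce that $2\operatorname{arccosh}(e^{J/n})$ is a metric. This strictly sharpens Sra's inequality and, for $n\ge2$, describes exactly which triangles occur. In every dimension, the new metric also satisfies Alexandrov's four-point condition for curvature at least $-1$.

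## 1 Introduction

Algorithms that search, cluster or average positive definite matrices use known distances to bound unknown ones. The triangle inequality is the usual tool, but it need not be tight, and it sees only three points. This paper asks, for the log-det metric: *which inequalities do the distances between a few matrices actually obey?* For convex inequalities on four matrices, the answer comes from the hyperbolic plane.

**Notation.** Let $\mathbb P_n$ be the set of $n\times n$ Hermitian positive definite matrices, which includes the real ones. We write $\|\cdot\|$ for the operator norm and $C^{-*}$ for $(C^*)^{-1}$. Let $(\mathbb H,d)$ be the hyperbolic plane of curvature $-1$. We use two models of it. The first is the upper sheet of $\langle p,p\rangle=1$, where $\langle p,p\rangle=a^2-b^2-c^2$ for $p=(a,b,c)$. There $\cosh d(p,q)=\langle p,q\rangle$. The second is the unit disc, where

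$$\cosh\frac{d(z,z')}2=\frac{|1-\bar zz'|}{\sqrt{(1-|z|^2)(1-|z'|^2)}}.\tag{1}$$

**Background.** Cherian et al. [3] and Chebbi and Moakher [4] studied the divergence

$$J(A,B)=\log\det\tfrac{A+B}2-\tfrac12\log\det(AB)=\sum_{k=1}^n\log\cosh\big(\tfrac12\log\lambda_k(A^{-1}B)\big).\tag{2}$$

Sra [1, 2] proved that $\delta_{\ell d}=\sqrt J$ is a metric, and that for $n\geq2$ it has no isometric embedding into Hilbert space. His theorem underlies the metric property of the quantum Jensen–Shannon divergence [5, 6]. It has an analogue for strict contractions [7], and Zhang [8] recently extended it to tracial $C^*$-algebras. In each of these metric theorems the conclusion is the ordinary triangle inequality.

For matrices in a common affine plane, negative definiteness of $J$ can be derived from Heinävaara's tracial joint spectral measure [9]; see also [10, §11]. That property does not involve $n$, and four matrices are rarely coplanar. For the Kullback–Leibler divergence between Gaussians, a sharp three-point bound appears in [11].

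Our starting point is a classical model of $\mathbb H$. Send $p=(a,b,c)$ to $P=\left[\begin{smallmatrix}a+b&c\\c&a-b\end{smallmatrix}\right]$. This identifies $\mathbb H$ with the real matrices of determinant one in $\mathbb P_2$, and

$$\tfrac12J(P,Q)=\tfrac12\log\tfrac{1+\langle p,q\rangle}2=\log\cosh\tfrac{d(p,q)}2.\tag{3}$$

We show that these matrices are extremal for four-point inequalities in all dimensions.

## 2 The four-point theorem

Define subsets of $\mathbb R^6$, with coordinates indexed by $1\le i<j\le4$:

$$\mathcal J_n=\Big\{\big(\tfrac1nJ(A_i,A_j)\big):A_i\in\mathbb P_n\Big\},\qquad \mathcal Q=\Big\{\big(\log\cosh\tfrac{d(p_i,p_j)}2\big):p_i\in\mathbb H\Big\}.$$

Let $\mathcal K$ be the closed convex hull of $\mathcal Q$.

**Theorem 1.** *For every $n\ge1$ we have $\mathcal J_n\subseteq\mathcal K$. Conversely, $\mathcal K$ is the closed convex hull of $\mathcal J_n$ for each even $n$, and it is the closure of $\bigcup_n\mathcal J_n$.*

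Thus, if a continuous convex function of the six numbers $J(A_i,A_j)/n$ is nonpositive for real $2\times2$ matrices of determinant one, it is nonpositive for all positive definite matrices.

The proof does not use Sra's theorem. We enlarge $\mathbb P_n^4$ to a set of block matrices, maximize a linear functional there, and show that every maximizer splits. Two ideas are borrowed. The matrix $M$ below is modelled on the stress matrices of rigidity theory [12]. Producing a commuting element by squaring a sum is a familiar device for pairs and quadruples of projections [13, 14].

**Definition 2.** A Hermitian matrix $H=[H_{ij}]_{i,j=1}^4$ with $n\times n$ blocks is *admissible* if all $H_{ii}>0$ and $H$ has at most $n$ positive eigenvalues. It is *normalized* if, in addition, all $H_{ii}=I$. We put

$$u_{ij}(H)=\log|\det H_{ij}|-\tfrac12\log\det H_{ii}-\tfrac12\log\det H_{jj}.$$

Congruence by an invertible block diagonal matrix preserves both admissibility and $u(H)$, so we can always normalize. For $A_i\in\mathbb P_n$, the identity

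$$2(A_i+A_j)=(A_i+I)(A_j+I)-(A_i-I)(A_j-I)$$

writes $[2(A_i+A_j)]$ as a positive semidefinite matrix of rank $n$ minus another one. Hence

$$H=\big[\tfrac12(A_i+A_j)\big]\ \text{ is admissible, and }\ u_{ij}(H)=J(A_i,A_j).\tag{4}$$

**Lemma 3.** *Let $H$ be normalized, and let $r=\operatorname{rank}H-n$.*

*(i) All singular values of $H_{ij}$ are at least $1$. In particular, $u_{ij}\ge0$ and $\|H_{ij}\|\le e^{u_{ij}}$.*

*(ii) Fix $j$. Congruence by $\operatorname{diag}(H_{j1}^{-1},\dots,H_{j4}^{-1})$ turns $H$ into $[I-Z_i^*Z_k]_{i,k}$, where the $Z_i$ are $r\times n$ matrices with $\|Z_i\|<1$ and $Z_j=0$.*

*(iii) $u_{ik}\le u_{ij}+u_{jk}+n\log2$.*

*Proof.* (i) For $i\ne j$, the principal submatrix on blocks $i,j$ has eigenvalues $1\pm s$, where $s$ runs over the singular values of $H_{ij}$. By interlacing, at most $n$ of these are positive.

(ii) After the congruence, every block in row $j$ equals $I$. By additivity of inertia, the Schur complement of the $(j,j)$ block is negative semidefinite of rank $r$. Write it as $-[Z_i^*Z_k]$. The diagonal blocks $I-Z_i^*Z_i$ are positive definite, so $\|Z_i\|<1$.

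(iii) By (ii), $u_{ik}-u_{ij}-u_{jk}=\log|\det(I-Z_i^*Z_k)|\le n\log2$. $\square$

For real matrices in (4), part (iii) is the Gaussian case of the entropic Ruzsa triangle inequality [15].

Given $w\in\mathbb R^6$, put

$$L_w(u)=\sum_{i<j}w_{ij}u_{ij},\qquad \gamma(w)=\sup_{u\in\mathcal Q}L_w(u).$$

Extend $w$ to a symmetric matrix $W=[w_{ij}]$ with zero row sums by setting $w_{ii}=-\sum_{j\ne i}w_{ij}$. For admissible $H$ we then have

$$\Phi(H):=2L_w(u(H))=\sum_{i,j=1}^4w_{ij}\log|\det H_{ij}|.$$

Call $w$ *coercive* if the cut sum $\sum_{i\in S,\,j\notin S}w_{ij}$ is negative for every nonempty proper subset $S\subset\{1,2,3,4\}$. In that case all $w_{ii}>0$.

**Lemma 4.** *Let $w$ be coercive. Then $\Phi$ attains its maximum over admissible matrices of block size $n$. At any maximizer $H$, the Hermitian block matrix $M$ given by $M_{ij}=w_{ij}H_{ji}^{-1}$ satisfies*

$$MH=HM=0,\qquad M\ge0.\tag{5}$$

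*Proof.* Every metric on four points is a nonnegative combination of cut semimetrics [16]. Here the cut semimetric of $S$ equals $1$ on pairs separated by $S$ and $0$ on other pairs. So there is $\varepsilon>0$ with $L_w(m)\le-\varepsilon\sum_{i<j}m_{ij}$ for every four-point metric $m$.

By Lemma 3, $m_{ij}=u_{ij}(H)+n\log2$ for $i\neq j$ defines a metric. Hence $u(H)$ is bounded on each superlevel set of $\Phi$. By Lemma 3(i), so are the normalized matrices in that set. Normalized matrices form a closed set on which $\Phi$ is continuous, so the maximum is attained.

The derivative of $\Phi$ in a Hermitian direction $E$ is $\operatorname{tr}(ME)$. For any $4n\times4n$ matrix $X$, the matrix $(I+tX)^*H(I+tX)$ is admissible for small real $t$. Thus $\operatorname{Re}\operatorname{tr}(MHX)=0$ for all $X$, which gives $MH=0$ and, by taking adjoints, $HM=0$. For any vector $v$, the matrix $H-tvv^*$ is admissible for small $t\ge0$. Thus $v^*Mv\ge0$. $\square$

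Call a normalized $H$ *reducible* if it commutes with an orthogonal projection $\operatorname{diag}(\Pi_1,\dots,\Pi_4)$ other than $0$ and $I$. Since the blocks $H_{ij}$ are invertible, the $\Pi_i$ then have a common rank $k$, with $0<k<n$. So $H$ splits into matrices $H'$ and $H''$ of block sizes $k$ and $n-k$, with identity diagonal blocks. These have at least $k$ and $n-k$ positive eigenvalues, respectively, and at most $n$ in total. Both are therefore admissible, and

$$u(H)=u(H')+u(H'').\tag{6}$$

The next step is the heart of the proof. It rests on the fact that the complement of a pair of indices is again a pair.

**Proposition 5.** *If $w$ is coercive and $n\ge2$, every normalized maximizer $H$ is reducible.*

*Proof.* Suppose that $H$ is not reducible. Partition $H$ and $M$ according to $S=\{1,2\}$ and $T=\{3,4\}$. Put

$$X=X_S\oplus X_T,\qquad X_S=M_{SS}H_{SS},\qquad X_T=M_{TT}H_{TT}.$$

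Clearly $H_{SS}X_S=X_S^*H_{SS}$. The $(T,S)$ blocks of $HM=0$ and $MH=0$ give

$$H_{TS}X_S=-H_{TT}M_{TS}H_{SS}=H_{TT}M_{TT}H_{TS}=X_T^*H_{TS}.$$

The same identities hold with $S$ and $T$ exchanged, so $HX=X^*H$.

Since $W$ has zero row sums, the number $s=\sum_{i,j\in S}w_{ij}$ also equals $\sum_{i,j\in T}w_{ij}$. Set $Y=X^2-sX$, so that $HY=Y^*H$. With $C=H_{12}$ we have

$$X_S=\begin{bmatrix}(w_{11}+w_{12})I&w_{11}C+w_{12}C^{-*}\\ w_{12}C^{-1}+w_{22}C^*&(w_{12}+w_{22})I\end{bmatrix}.$$

Multiplying out gives

$$X_S^2-sX_S=\varphi(CC^*)\oplus\varphi(C^*C),\qquad \varphi(x)=w_{11}w_{22}(x-1)+w_{12}^2(x^{-1}-1).$$

The analogous formula holds for $X_T$. So $Y$ is Hermitian, is block diagonal with four blocks, and commutes with $H$. Its spectral projections have the same properties. As $H$ is not reducible, $Y$ is scalar. In particular, $\varphi(CC^*)$ is scalar.

Let $\kappa=w_{12}^2/(w_{11}w_{22})$, and let $x$ be an eigenvalue of $CC^*$. Taking a Schur complement in

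$$M_{SS}=\begin{bmatrix}w_{11}I&w_{12}C^{-*}\\w_{12}C^{-1}&w_{22}I\end{bmatrix}\ge0$$

gives $x\ge\kappa$, while Lemma 3(i) gives $x\ge1$. Since $\varphi'(x)=w_{11}w_{22}(1-\kappa/x^2)$, the function $\varphi$ is strictly increasing on $[\max(1,\kappa),\infty)$. Therefore $CC^*$ is scalar. The argument applies to every pair of indices, so each $H_{ij}$ is a positive multiple of a unitary matrix.

After conjugating by a block diagonal unitary, we may assume that $H_{1j}=h_jI$ with $h_j>0$. Since $w_{11}>0$, we may also relabel $2,3,4$ so that $w_{14}\ne0$. The first block column of $HM=0$ reads

$$\sum_j\frac{w_{1j}}{h_j}H_{ij}=0\qquad(1\le i\le4).$$

Taking $i=2,3$ shows that $H_{24}$ and $H_{34}$, and hence all blocks of $H$, lie in the span of $I$, $H_{23}$ and $H_{23}^*$. But $H_{23}$ is normal. The projection onto one of its eigenvectors therefore commutes with every block. As $n\ge2$, this makes $H$ reducible, a contradiction. $\square$

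It remains to treat blocks of size one.

**Proposition 6.** *If $w$ is coercive and $n=1$, every normalized maximizer $H$ satisfies $u(H)\in\mathcal Q$.*

*Proof.* If $\operatorname{rank}H\le2$, the claim follows from Lemma 3(ii) and (1). Since $M\ne0$, (5) excludes rank $4$. We now exclude rank $3$.

In that case $M=\beta\beta^*$ with $|\beta_i|^2=w_{ii}>0$, so

$$w_{ij}=H_{ij}M_{ji}=\bar\beta_iH_{ij}\beta_j.$$

Thus $W$ is diagonally congruent to $H$, and is itself an admissible maximizer of rank $3$. Its kernel is spanned by $\mathbf 1=(1,1,1,1)^T$. If $E$ is Hermitian and $E\mathbf 1=0$, then for small real $t$ the matrix $W+tE$ has the same inertia as $W$ and is admissible.

Normalize $W$ and apply Lemma 3(ii) with $j=1$. The congruence is real, so the resulting entries $1-Z_i^*Z_k$ are real, and hence positive. It follows that $w_{ik}$ has sign $\epsilon_i\epsilon_k$, where $\epsilon_i=\operatorname{sign}w_{1i}$. Up to relabelling there are two cases.

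*Case 1: $\epsilon_1=\epsilon_2=\epsilon_3$.* Let $E$ be Hermitian with $E_{12}=E_{23}=E_{31}=\sqrt{-1}$ and with zeros on the diagonal and in the fourth row. Adding $tE$ increases the moduli of the positive entries $w_{12},w_{23},w_{13}$. So $\Phi(W+tE)>\Phi(W)$ for small $t\ne0$.

*Case 2: $\epsilon_1=\epsilon_3\ne\epsilon_2=\epsilon_4$.* Let $E$ be symmetric with $E_{12}=E_{34}=1$, $E_{23}=E_{14}=-1$, and zeros elsewhere. The second derivative of $\Phi(W+tE)$ at $t=0$ is

$$-2\big(w_{12}^{-1}+w_{23}^{-1}+w_{34}^{-1}+w_{14}^{-1}\big)>0.$$

Both cases contradict maximality. $\square$

*Proof of Theorem 1.* For coercive $w$, we claim that every admissible $H$ of block size $n$ satisfies

$$L_w(u(H))\le n\,\gamma(w).\tag{7}$$

By Lemma 4, it suffices to check this at a normalized maximizer. Proposition 6 does so for $n=1$. Proposition 5 and (6) give the induction step.

Now let $w$ be any vector with $\gamma(w)<\infty$. Place the points indexed by $S$ at one location in $\mathbb H$ and the others at a distant location. This shows that all cut sums of $w$ are nonpositive. Subtracting $\varepsilon>0$ from each of the six weights makes $w$ coercive and does not increase $\gamma(w)$. Letting $\varepsilon\to0$ proves (7) for $w$. By the separation theorem $u(H)/n\in\mathcal K$, and (4) gives $\mathcal J_n\subseteq\mathcal K$.

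For the converse, $J$ is additive over direct sums. By (3), $\mathcal J_{2m}$ therefore contains the mean of any $m$ vectors of $\mathcal Q$, with repetitions allowed. Both remaining claims follow. $\square$

**Remark 7.** The proof gives $u(H)/n\in\mathcal K$ for every admissible $H$. It thus also covers $H=[I-Z_i^*Z_j]$ for strict $r\times n$ contractions $Z_i$. The square case is the setting of [7].

### 2.1 Hilbert space and five matrices

Expanding the logarithm of (1) gives

$$\log\cosh\frac{d(z,z')}2=\sum_{k\ge1}\frac{|z^k-(z')^k|^2}{2k},$$

which is a squared Hilbert distance. So on any number of points, the closed convex hull of the hyperbolic vectors satisfies

$$\sum_{i<j}c_ic_ju_{ij}\le0\qquad\text{whenever }\ \sum_ic_i=0.\tag{8}$$

On four points, (8) is a strictly weaker condition than membership in $\mathcal K$. It is invariant under scaling, and it permits the collinear triples of distinct points that Theorem 9 below forbids. On five points, even (8) fails for matrices, as Sra observed numerically [2]. Here is an exact example.

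**Proposition 8.** *The analogue of Theorem 1 for five matrices fails for every $n\ge2$.*

*Proof.* Let $A_1,A_2,A_3$ be the conjugates of $\operatorname{diag}(3,\frac13)$ by rotations through $0$, $\frac\pi3$ and $\frac{2\pi}3$. Let $A_4=3I$ and $A_5=\frac13I$. Then $e^J$ equals $7/3$ within the first three matrices, $25/9$ between the last two, and $5/3$ across the two groups. For $c=(2,2,2,-3,-3)$,

$$\sum_{i<j}c_ic_jJ(A_i,A_j)=12\log\tfrac73-18\log\tfrac53=6\log\tfrac{147}{125}>0,$$

which violates (8). For $n>2$, append identity blocks. $\square$

## 3 Connections between $\delta_{\ell d}$ and hyperbolic distance

Formula (3) suggests the definition

$$d_n(A,B):=2\operatorname{arccosh}\big(e^{J(A,B)/n}\big)=2\operatorname{arccosh}\frac{\det\big(\frac{A+B}2\big)^{1/n}}{\det(AB)^{1/(2n)}}.$$

Like $\delta_{\ell d}$, it is computed from three determinants. For even $n$, the map $P\mapsto P\otimes I_{n/2}$ embeds $\mathbb H$ isometrically in $(\mathbb P_n,d_n)$.

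**Theorem 9** (Exact triangle inequality). *The function $d_n$ is a metric on $\mathbb P_n$. Explicitly, with $a=J(A,B)$ and $b=J(B,C)$,*

$$J(A,C)\le a+b+n\log\Big(1+\sqrt{(1-e^{-2a/n})(1-e^{-2b/n})}\Big).\tag{9}$$

*Equality is attained for all $n\ge1$ and $a,b\ge0$. If $n\ge2$, every three-point metric space embeds isometrically in $(\mathbb P_n,d_n)$.*

The last term of (9) is at most $2\sqrt{ab}$, strictly so when $ab>0$, because $\log(1+x)<x$ and $1-e^{-x}<x$ for $x>0$. Replacing it by $2\sqrt{ab}$ gives exactly the triangle inequality of [1].

*Proof.* Symmetry and definiteness follow from (2). By the addition formula for $\cosh$, the triangle inequality in $\mathbb H$ says that every $u\in\mathcal Q$ satisfies

$$u_{13}\le u_{12}+u_{23}+\log\Big(1+\sqrt{(1-e^{-2u_{12}})(1-e^{-2u_{23}})}\Big).$$

A geometric mean of nonnegative concave functions is concave, so the right side is concave on $[0,\infty)^2$. The inequality therefore holds on $\mathcal K$. Theorem 1 gives (9), which by the same addition formula is the triangle inequality for $d_n$.

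Fix $r,s\ge0$, and let $A=e^rI$ and $B=I$. The matrices $C=e^{\pm s}I$ satisfy $d_n(B,C)=s$ and $d_n(A,C)=|r\mp s|$. This proves the equality claim. For $n\ge2$, the set

$$\Big\{x\in\mathbb R^n:\sum_k\log\cosh(x_k/2)=n\log\cosh(s/2)\Big\}$$

is a topological sphere or a point, so it is connected. As $x$ ranges over it, $C=\operatorname{diag}(e^{x_k})$ stays at distance $s$ from $B$, and $d_n(A,C)$ takes every value in $[|r-s|,r+s]$. $\square$

The same improvement applies to Zhang's metric [8].

**Corollary 10.** *Let $\tau$ be a faithful tracial state on a unital $C^*$-algebra. For positive invertible $A,B$, put $J_\tau(A,B)=\tau\big(\log\frac{A+B}2-\frac12\log A-\frac12\log B\big)$. Then $2\operatorname{arccosh}(e^{J_\tau})$ is a metric.*

*Proof.* Embed the algebra, preserving the trace, in a diffuse finite von Neumann algebra. Write $s_G$ for the singular value function of $G$. Multiplicativity of the Fuglede–Kadison determinant gives

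$$J_\tau(A,B)=\int_0^1\log\cosh\log s_G(t)\,dt,\qquad G=A^{-1/2}B^{1/2}.$$

This yields nonnegativity and definiteness, and symmetry is clear.

We use the following consequence of [17, Thms. 4.1 and 6.3]. If $G_1G_2G_3=1$, then for each $n$ there are $n\times n$ matrices with $g_1g_2g_3=I$ such that the logarithms of the singular values of $g_k$ are the means of $\log s_{G_k}$ over the intervals $[\frac{i-1}n,\frac in]$.

Apply this to $A^{-1/2}B^{1/2}$, $B^{-1/2}C^{1/2}$ and $C^{-1/2}A^{1/2}$. The functions $\log s_{G_k}$ are bounded and monotone. Hence the three values of $J/n$ between $I$, $g_1g_1^*$ and $g_1g_2g_2^*g_1^*$ converge to the three values of $J_\tau$ between $A,B,C$. Now pass to the limit in Theorem 9. $\square$

To obtain an explicit inequality on four matrices, we find supporting hyperplanes of $\mathcal K$. In the rest of this section the points are numbered $0,1,2,3$. Write $\sigma(y)=\sum_iy_i$ and $\Gamma_{ij}=\langle p_i,p_j\rangle$. If $\sum_ic_ip_i=0$, then summing along a row shows that the weights

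$$w_{ij}=c_ic_j(1+\Gamma_{ij})\quad(i\ne j)\qquad\text{have}\qquad w_{ii}=2c_i^2-\sigma(c)c_i.\tag{10}$$

**Lemma 11.** *Let $p_0,\dots,p_3\in\mathbb H$ satisfy $\sum_ic_ip_i=0$ with $c_0<0<c_1,c_2,c_3$. Let $u\in\mathcal Q$ be their vector, and let $w$ be as in (10). Then $u$ maximizes $L_w$ over $\mathcal K$.*

*Proof.* For $x\in\mathbb R^4$, put $y_i=c_ie^{x_i}$ and

$$F(x)=2\sum_iy_i^2-\sigma(y)^2.$$

By (10), $F(0)=\sum_iw_{ii}$ and $\partial_iF(0)=2w_{ii}$. The set

$$\Omega=\{x:\sigma(y)\le0\}=\Big\{x:\sum_{i\ge1}c_ie^{x_i-x_0}\le-c_0\Big\}$$

is convex. It contains $0$, because $\sigma(c)\le\sum_ic_i\Gamma_{0i}=0$.

We first show that $F$ is convex on $\Omega$. With $t=-\sigma(y)\ge0$ and $a_i=4+t/y_i$, its Hessian is given by

$$\tfrac12F''(x)[h,h]=\sum_ia_i(y_ih_i)^2-\Big(\sum_iy_ih_i\Big)^2.$$

Since $-y_0=t+y_1+y_2+y_3$, all $a_i$ are positive, and

$$\sum_{i=0}^3\frac1{a_i}=1+\frac t4\Big(\frac1{3t+4(y_1+y_2+y_3)}-\sum_{i=1}^3\frac1{t+4y_i}\Big)\le1.$$

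By the Cauchy–Schwarz inequality, the Hessian is nonnegative.

Now take other points $p_i'\in\mathbb H$, with Gram matrix $\Gamma'$ and vector $u'\in\mathcal Q$. Put

$$R_{ij}=\frac{1+\Gamma'_{ij}}{1+\Gamma_{ij}}=e^{2(u'_{ij}-u_{ij})},$$

and choose $x$ by

$$-c_0e^{2x_0}=\sum_{i\ge1}\frac{c_i\Gamma'_{0i}}{R_{0i}},\qquad e^{x_0+x_i}R_{0i}=1\quad(i\ge1).$$

Then $v=\sum_iy_ip_i'$ satisfies $\langle v,p_0'\rangle=0$. This forces $\langle v,v\rangle\le0$. It also gives $\sigma(y)\le\sum_iy_i\Gamma'_{0i}=0$, so $x\in\Omega$. Therefore

$$\begin{aligned}0\ge\langle v,v\rangle&=F(x)+\sum_{i\ne j}w_{ij}e^{x_i+x_j}R_{ij}\\&\ge F(x)+\sum_{i\ne j}w_{ij}(1+x_i+x_j+\log R_{ij})\\&=F(x)-F(0)-\nabla F(0)\cdot x+4L_w(u'-u)\ \ge\ 4L_w(u'-u).\end{aligned}$$

The second line uses $\xi\ge1+\log\xi$ for the positive weights. The negative weights are the $w_{0i}$, and for them $\xi=1$ by our choice of $x$. The last step uses convexity of $F$. Thus $u$ maximizes $L_w$ over $\mathcal Q$, and hence over $\mathcal K$. $\square$

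The conclusion of the next theorem is the four-point condition for curvature at least $-1$ used in Alexandrov geometry [18]. We do not claim that $d_n$ is a length metric.

**Theorem 12** (Curvature bound). *Let $A_0,\dots,A_3\in\mathbb P_n$ with $A_0\notin\{A_1,A_2,A_3\}$. Let $\theta_{ij}\in[0,\pi]$ be the angle at the vertex corresponding to $A_0$ in a triangle of $\mathbb H$ whose sides are the $d_n$-distances between $A_0,A_i,A_j$. Then*

$$\theta_{12}+\theta_{23}+\theta_{13}\le2\pi.$$

*For even $n$, the curvature $-1$ of the comparison plane cannot be increased.*

*Proof.* Suppose that the sum exceeds $2\pi$. Shrink the angles by a common factor until they sum to $2\pi$. They then lie in $(0,\pi)$. Place $p_1,p_2,p_3$ around $p_0\in\mathbb H$ with these angles, and with $d(p_0,p_i)=d_n(A_0,A_i)$.

Some positive combination of the three directions at $p_0$ vanishes. So $p_0$ is a positive combination of $p_1,p_2,p_3$, and Lemma 11 applies. The vector $(J(A_i,A_j)/n)$ agrees with $u$ in the coordinates $0i$. It is strictly larger in the other three coordinates, where $w_{ij}>0$. So it lies outside $\mathcal K$, contradicting Theorem 1.

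The last claim holds because $(\mathbb P_n,d_n)$ contains a copy of $\mathbb H$ when $n$ is even. $\square$

**Remark 13.** Infinitesimally, $d_n$ agrees with $\delta_R/\sqrt n$, where $\delta_R(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_{\mathrm F}$ is the Riemannian metric. Under $\delta_R/\sqrt n$, the matrices $P\oplus I_{n-2}$ form a plane of curvature $-n/2$. So the Riemannian metric in this normalization has no lower curvature bound independent of $n$, although $d_n$ does.

## 4 Application: quadrilateral inequalities from scalars

Many useful estimates bound the diagonals of a quadrilateral by its sides. For linear estimates of this kind, positive numbers are already a sufficient test.

**Theorem 14.** *Let $w\in\mathbb R^6$ satisfy $w_{12},w_{23},w_{34},w_{14}\le0$, and let $g\in\mathbb R$. If*

$$\sum_{i<j}w_{ij}J(A_i,A_j)\le ng$$

*holds for all quadruples with $n=1$, then it holds for all quadruples in every $\mathbb P_n$.*

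*Proof.* As in the proof of Theorem 1, the hypothesis makes all cut sums nonpositive. By subtracting $\varepsilon$ from the weights and letting $\varepsilon\to0$ at the end, we may assume that $w$ is coercive and that the four listed weights are negative. It suffices to show $\gamma(w)\le g$.

Let $H$ be a normalized maximizer of block size one. By Proposition 6, $u(H)$ comes from points $p_1,\dots,p_4\in\mathbb H$. By (1), every vector of $\mathcal Q$ comes from an admissible matrix, so these points attain $\gamma(w)$. If they lie on a geodesic, then $u(H)\in\mathcal J_1$ by (2), and we are done.

Otherwise they span $\mathbb R^3$. Stationarity of $L_w$ in $p_i$ says that $\sum_{j\ne i}w_{ij}(1+\Gamma_{ij})^{-1}p_j$ is a multiple of $p_i$. So the numbers $w_{ij}/(1+\Gamma_{ij})$ are the off-diagonal entries of a symmetric matrix whose rows are linear relations among the $p_j$. These relations form a line. Hence that matrix is $\pm cc^T$, with $\sum_ic_ip_i=0$.

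With the minus sign, the four negative weights would force all $c_i$ to have one sign. This is impossible for points on the upper sheet. Thus (10) holds, and the $c_i$ are nonzero and alternate in sign. Put $D=\operatorname{diag}(c)$. Since $1+\Gamma_{ij}=2|H_{ij}|^2$, Lemma 4 gives

$$0\le M=2DHD-\sigma(c)D.$$

If $\sigma(c)\ne0$, then $\sigma(c)D$ has two positive eigenvalues. So $H$ has at least two, contradicting admissibility. If $\sigma(c)=0$, then $H\ge0$. So all $|H_{ij}|\le1$ and the four points coincide, again a contradiction. $\square$

## 5 Conclusions and future work

The metric property of $\delta_{\ell d}$ is one consequence of a comparison between $\mathbb P_n$ and the hyperbolic plane. This comparison holds for four matrices, is exact for convex inequalities in even dimensions, and fails for five matrices.

We leave three problems open. (i) Describe the closed convex hull of $\mathcal J_n$ for odd $n\ge3$; by padding, it lies between $\frac{n-1}n\mathcal K$ and $\mathcal K$. (ii) Extend Theorem 1 to tracial $C^*$-algebras, for which we proved only the three-point case. (iii) Decide whether matrices of some fixed size determine all convex five-point inequalities.
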